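\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MAB}{\texttt{FAMABPE}}
\newcommand{\LIN}{\texttt{FALinPE}}

\title{A Short Analysis of Asynchronous Federated Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Wang24} introduced \MAB{} and \LIN{}, two algorithms with which $M$ asynchronous agents find a near-best arm among $K$ arms in multi-armed and linear bandits. We give one short proof of correctness, sample complexity and communication cost for both, with the algorithms and their parameters unchanged. The proof uses no epochs, no case analysis of the gap index and no optimality conditions for the design problem. The printed sample bounds omit an additive term of order $KM$, and the multi-armed bound understates a constant. We prove corrected bounds and show by example that corrections of both kinds are unavoidable.
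\end{abstract}

\section{INTRODUCTION}

In federated pure exploration, several agents sample the same bandit and pool their observations through a server, which must eventually name a nearly optimal arm. When communication is asynchronous, each agent acts on an outdated copy of the server's statistics. The two main theorems of \citet{Wang24} say that this costs little. Their algorithms match the single-agent sample bounds up to logarithmic factors, with a number of messages that is logarithmic in the number of samples.

The original proofs take eleven lemmas. We use five, together with two standard concentration inequalities. We view each download as a \emph{job}: an instruction to pull one arm a fixed number of times. Four short arguments then replace most of the original analysis.
\begin{itemize}
\item \textbf{Communication.} One inequality per upload telescopes to the whole bound, for either trigger. This replaces two epoch constructions and two determinant rearrangement inequalities.
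\item \textbf{Gap index.} The inequality that proves correctness also bounds the confidence width from below. This replaces two case analyses on the position of the best arm.
\item \textbf{Counting.} We count uploaded and pending pulls together, so there is no server-side sample bound to convert into a global one.
\item \textbf{Linear design.} Cauchy--Schwarz replaces the auxiliary covariance matrix and the KKT calculation.
\end{itemize}

The sample bounds cannot be proved exactly as printed, because they are false (Section~\ref{sec:examples}). We prove them with an added $O(KM)$ term and corrected absolute constants; Remarks~\ref{rem:mab} and~\ref{rem:lin} give the exact comparison. The correctness and communication claims need no correction. One corner case is not covered: in dimension $d=1$ we treat independent noise, but not general martingale noise. The original proof also relies on an inequality that needs $d\ge2$.

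\section{RELATED WORK}

\textbf{Pure exploration } The algorithms descend from LUCB \citep{Kalyanakrishnan12}, UGapE \citep{Gabillon12} and LinGapE \citep{Xu18}, which \citet{Reda21} place in a common framework. From this line of work we take the plan of bounding an arm's count at the last time it is selected. Our Lemma~\ref{lem:gap} stands in for the gap-index lemmas of the last three papers, and it gives a complexity of the LUCB form. The design inequality \eqref{eq:design} is due to \citet{Xu18}; we derive it by an argument that is standard in optimal design.

\textbf{Distributed/federated pure exploration } Earlier protocols, such as that of \citet{Hillel13}, are synchronous. The closest work is \citet{Wang24}, and we know of no other proof of its theorems. The algorithms and the form of the results are theirs. So are two observations that we use: an agent does not change arms between downloads, and at most $M$ uploads of an arm follow its last selection. Charging delay to outstanding observations is also familiar from \citet{Joulani13}.

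\textbf{Distributed/federated regret minimization } \citet{He22} analyzed the asynchronous determinant trigger by epochs. They also wrote the server's noise as total noise minus pending noise. We keep that decomposition in Lemma~\ref{lem:lin}, but each agent's pending noise is now a scalar sum, since a job involves one arm. The fact that pending data influence no other agent underlies the reordering arguments of \citet{He22} and \citet{Fan23}. We combine it with the reward-stack model of \citet{Lattimore20}.

\section{PRELIMINARIES}

We write $\|x\|_V=\sqrt{x^\top Vx}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors. There are $K\ge2$ arms and $M\ge2$ agents, and we set
\[
\gamma=\frac1{2MK},\qquad a=1+\gamma M=1+\frac1{2K},\qquad P=2K(M+1).
\]

\subsection{Federated Bandits}

In round $t$, one agent $m_t$ pulls an arm $k_t$ and observes $\mu(k_t)+\eta_t$. The best arm $k^*$ is unique.

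\textbf{MAB } Rewards are independent, and those of each arm have a common $\sigma$-sub-Gaussian law. The schedule $(m_t)$ is an arbitrary sequence. It may also be chosen adaptively, from uploaded data and from randomness independent of the rewards. We call this the \emph{independent model}. \citet{Wang24} do not say what the schedule may depend on. Their MAB proof treats the server's rewards from an arm as an i.i.d.\ sample, so we read their model as excluding schedules that inspect pending rewards.

\textbf{Linear bandits } Here $\mu(k)=x_k^\top\theta^*$, where $x_k,\theta^*\in\mathbb R^d$ have norm at most $1$. There is a filtration $(\F_t)$ such that $m_t,k_t$ are $\F_{t-1}$-measurable, $\eta_t$ is $\F_t$-measurable, and
\begin{equation}\label{eq:noise}
\mathbb E[e^{\nu\eta_t}\mid\F_{t-1}]\le e^{\nu^2\sigma^2/2}\qquad\text{for all }\nu\in\mathbb R.
\end{equation}
In this \emph{martingale model} the schedule may depend on the entire past.

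\subsection{Learning Objective}

Let $\Delta_k=\mu(k^*)-\mu(k)$ and $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. Given $\epsilon\in[0,1)$ and $\delta\in(0,1)$, the output $\hat k$ must satisfy $\Delta_{\hat k}\le\epsilon$ with probability at least $1-\delta$. The sample complexity $\tau$ is the total number of pulls. Our bounds use the effective gaps
\begin{equation}\label{eq:g}
g_k=\max\Big(\epsilon,\frac{\Delta_k}2,\frac{\Delta_{\min}}2\Big)\ \ge\ \max\Big(\epsilon,\frac{\Delta_k+\epsilon}3\Big).
\end{equation}
The right side is the gap used by \citet{Wang24}. The inequality holds because $(\Delta_k+\epsilon)/3$ is a convex combination of $\Delta_k/2$ and $\epsilon$.

\subsection{Communication Model and Asynchronous Environment}

Both algorithms follow one protocol. From the data it has received, the server computes a \emph{state}: counts $T(k)$, their total $n$, estimates $\hat\mu(k)$, and symmetric widths $\alpha(k,l)$. A state determines
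\[
i=\arg\max_k\hat\mu(k),\qquad j=\arg\max_{k\ne i}\{\hat\mu(k)+\alpha(i,k)\},\qquad B=\hat\mu(j)-\hat\mu(i)+\alpha(i,j),
\]
and a \emph{selected arm}, specified below for each algorithm. Ties are broken by a fixed rule.

The first $K$ rounds pull each arm once, and every agent receives the resulting initial state. After that, the active agent pulls the selected arm of the state it last received. It uploads its pending observations when a trigger fires. The server then updates its state. If $B\le\epsilon$, it stops and outputs $i$; otherwise it sends the new state to that agent alone. The cost $\Cost(\tau)$ counts these uploads and downloads, so it is at most twice the number of uploads.

\textbf{Jobs } The triggers depend only on counts. A state sent to an agent therefore fixes a \emph{job}: pull the selected arm $b$ times, then upload. At most $M$ jobs are open at any moment. Both algorithms include the \emph{count trigger}, which fires once the agent has more than $\gamma n$ pending pulls, where $n$ is the total in its copy of the state. Hence
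\begin{equation}\label{eq:length}
b\le\gamma n+1.
\end{equation}

\textbf{Good event } Let $\mathcal I$ be the event that every server state satisfies
\[
|\hat\mu(k)-\hat\mu(l)-\mu(k)+\mu(l)|\le\alpha(k,l)\qquad\text{for all }k\ne l.
\]

\section{ANALYSIS FOR FEDERATED MAB}

\textbf{FAMABPE algorithm } The estimates are sample means, and the only trigger is the count trigger. The widths are $\alpha(k,l)=\alpha(k)+\alpha(l)$, where
\[
\alpha(k)=\sigma\sqrt{\frac{2L(n)}{T(k)}},\qquad L(n)=\log\frac{4K(an)^2}{\delta}.
\]
The selected arm is whichever of $i,j$ has the larger $\alpha(\cdot)$.

\begin{theorem}\label{thm:mab}
Let $H\ge\sum_k\sigma^2/g_k^2$. With probability at least $1-\delta$, \MAB{} stops, outputs an arm with $\Delta_{\hat k}\le\epsilon$, and satisfies
\[
\tau\le P+16H\,L(\tau)\qquad\text{and}\qquad\tau\le 2P+32H\,L(24H).
\]
Its communication cost is $\Cost(\tau)\le2M(2K+1)\log(\tau/K)=\tilde O(MK)$.
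\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:mab}} Until the server stops, it selects arm $k$ only while $T(k)\le8\sigma^2L(n)/g_k^2$. Open jobs add at most $M(\gamma\tau+1)$ pulls per arm, or $\tau/2+KM$ in all, and the term $\tau/2$ can be absorbed. Appendix~\ref{app:mab} gives the full proof.

\begin{remark}\label{rem:mab}
By \eqref{eq:g}, one may take $H$ to be the complexity $H^M_\epsilon=\sum_k\sigma^2/\max(\epsilon,(\Delta_k+\epsilon)/3)^2$ of \citet{Wang24}. With $c=\frac{M+1/(2K)}{M-1/2}$, their Theorem~1 reads $\tau\le F(cH^M_\epsilon)$, where
\[
F(z)=2z\,L\big(64Kaz^2/\sqrt\delta\big)=4z\,L\big(4\sqrt2K^{1/4}z\big).
\]
Theorem~\ref{thm:mab} gives $\tau\le2P+F(8H^M_\epsilon)$. The difference comes from three slips in the original proof. It drops the $+1$ in \eqref{eq:length}. It uses a lower bound on $2\alpha(k)$ as a bound on $\alpha(k)$, which omits a factor $4$. It also evaluates $(1+\gamma M)/(1-\gamma KM)$ as $c$, whereas the value is $2+1/K$. Repairing the last two gives $F((8+4/K)H^M_\epsilon)$, so the shorter proof loses nothing in this constant.
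\end{remark}

\section{ANALYSIS FOR FEDERATED LINEAR BANDITS}

\textbf{FALinPE algorithm } Let $V=\lambda I+\sum_kT(k)x_kx_k^\top$, and let $\hat\theta=V^{-1}\sum_sx_{k_s}(\mu(k_s)+\eta_s)$, summed over the server's observations. The state has $\hat\mu(k)=x_k^\top\hat\theta$ and $\alpha(k,l)=C(n)\|x_k-x_l\|_{V^{-1}}$, where
\[
C(n)=\sqrt\lambda+\kappa\sigma\sqrt{d\,\ell(n)},\qquad
\ell(n)=\log\Big(\frac2\delta\Big(1+\frac{aM^2n}\lambda\Big)\Big),\qquad
\kappa=\sqrt2+\sqrt{1+\frac1M}.
\]
In addition to the count trigger there is a \emph{determinant trigger}. It fires once adding the agent's pending terms $x_kx_k^\top$ to its copy of $V$ multiplies the determinant by more than $1+1/M^2$. These are the original settings $\gamma_1=1/M^2$ and $\gamma_2=\gamma$.

\textbf{Arm selection strategy } Let $w(i,j)\in\mathbb R^K$ minimize $\|w\|_1$ subject to $\sum_kw_kx_k=x_i-x_j$. The selected arm maximizes $|w_k(i,j)|/T(k)$. Define
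\begin{equation}\label{eq:h}
h^L_k=\max_{i\ne j}\frac{\|w(i,j)\|_1\,|w_k(i,j)|}{\max(g_i,g_j)^2}.
\end{equation}

\begin{theorem}\label{thm:lin}
Assume the martingale model with $d\ge2$, or the independent model with any $d\ge1$. Let $0<\lambda\le\kappa^2\sigma^2\log(2/\delta)$ and $H\ge\sum_kh^L_k$, and put
\[
A=2(1+\sqrt d)^2\kappa^2\sigma^2H,\qquad
\Lambda=A\Big(\log\frac2\delta+\sqrt{1+aM^2/\lambda}\Big).
\]
With probability at least $1-\delta$, \LIN{} stops, outputs an arm with $\Delta_{\hat k}\le\epsilon$, and satisfies
\[
\tau\le P+A\,\ell\big((\Lambda+\sqrt P)^2\big).
\]
Its communication cost is
\[
\Cost(\tau)\le2M(2K+1)\log\frac\tau K+2M(M+1)\,d\log\Big(1+\frac\tau\lambda\Big)=\tilde O\big(\max(M^2d,MK)\big).
\]
\end{theorem}

\begin{remark}\label{rem:lin}
The numerator in \eqref{eq:h} is $\rho\,p_k^*$ in the notation of \citet{Wang24}, with $p_k^*=|w_k|/\|w\|_1$ and $\rho=\|w\|_1^2$. By \eqref{eq:g}, one may therefore take $H$ to be their $H^L_\epsilon$. (This $\rho$ is the one in their proof. Their main text omits the square; since $\|w\|_1\le2$, that reading allows $H=2H_\epsilon^L$.)

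Their Theorem~2 is the bound above with $P=0$ and $A=4cd\kappa^2\sigma^2H^L_\epsilon$. Our $A$ is smaller than this for $d\ge6$, and at most twice as large for $d\le5$. For every $d$, it is smaller than the value obtained when $c$ is corrected to $2+1/K$. Their proof quotes Lemma~\ref{lem:aps} with $2\log(1/\delta)$ replaced by $d\log(1/\delta)$, which is where it needs $d\ge2$.
\end{remark}

\begin{remark}
In the independent model, our proof of correctness and of the sample bound never uses the determinant trigger. That trigger can then be removed, which lowers the communication cost to $\tilde O(MK)$.
\end{remark}

\section{COUNTEREXAMPLES TO THE PRINTED BOUNDS}\label{sec:examples}

The proofs of the theorems do not depend on this section. In all examples $\sigma=1$, the noise is zero, the agents act in cyclic order, and ties go to the smaller index.

\begin{proposition}
(a) For all $K,M,\delta$, there is an instance with $H^M_\epsilon=4K$ on which \MAB{} has $\tau>(K-1)M$.
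(b) There is a fixed instance on which \LIN{} has $\tau>M$ for all $M$.
(c) There is a fixed two-armed instance on which \MAB{} has $\tau\ge6.6\,H^M_\epsilon\log(1/\delta)$ for all $M,\delta$.
\end{proposition}

As $M\to\infty$, the two printed bounds are $O(1)$ and $O(\log M)$, so (a) and (b) contradict them. Part (a) also shows that $P$ has the right order in Theorem~\ref{thm:mab}. As $\delta\to0$, the printed MAB bound is $(4c+o(1))H_\epsilon^M\log(1/\delta)$ with $4c\le6$. By (c), it fails even after $P$ is added.

\begin{proof}
(a) Take $\epsilon=1/2$ and $1/2\ge\mu(1)>\dots>\mu(K)\ge0$, so that $i=1$ always. Jobs have length one while $n<2MK$. Since $L(n)\ge\log32$, an arm with one sample has a bonus above $2$, and this exceeds the bonus of any arm with more samples by more than $1/2$. So the selected arm is the first arm with one sample, as long as there is such an arm. By induction, the $s$-th pass through the agents pulls arm $s$ exactly $M$ times, for $s<K$. Throughout these passes $T(K)=1$, so $B>\epsilon$.

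(b) Take $K=d=2$, $x_k=e_k$, $\theta^*=(1/2,0)$, $\lambda=1$ and $\epsilon=1/2$. All initial jobs name the same arm, so the other arm has one sample throughout the first pass. During that pass, $B\ge C(n)/\sqrt2-1/2>\epsilon$.

(c) Take $\epsilon=1/2$ and a gap of $\epsilon/10$. At the stopping time, convexity of $s\mapsto s^{-1/2}$ gives $1.1\epsilon\ge\alpha(1)+\alpha(2)\ge4\sqrt{\log(1/\delta)/\tau}$. The claim follows from $H^M_\epsilon=2/\epsilon^2$.
\end{proof}

\section{CONCLUSION}

The guarantees of \MAB{} and \LIN{} follow from the same three deterministic lemmas and one confidence bound each. Compared with sequential counting, asynchrony costs a factor of two and $O(KM)$ extra pulls. We have not determined the best constants, or whether the original radius is valid for $d=1$ in the martingale model.

\appendix

\section{NOTATIONS}

\begin{center}
\begin{tabular}{l|l}
$\gamma,\ a,\ P$ & $1/(2MK)$, $\ 1+\gamma M$, $\ 2K(M+1)$\\
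$\Delta_k,\ g_k$ & Gap and effective gap of arm $k$\\
$T(k),\ n,\ V$ & Counts, their total, and the design matrix of a server state\\
$i,\ j,\ B$ & Leader, challenger and stopping index of a state\\
$b$ & Length of a job\\
$L,\ \ell,\ C$ & Increasing functions of $n$ that set the widths\\
$\mathcal I$ & Event that all widths are valid in all states
\end{tabular}
\end{center}

\section{PROOF OF THEOREM \ref{thm:mab}}\label{app:mab}

Lemmas~\ref{lem:comm}, \ref{lem:gap} and~\ref{lem:count} are deterministic and apply to both algorithms.

\subsection{Bounding the Communication Cost}

\begin{lemma}[Telescoping]\label{lem:comm}
Let $\Phi$ be a nonzero polynomial in $K$ variables with nonnegative coefficients, and let $\zeta>0$. Call an upload \emph{large} if $\Phi(T'+U)>(1+\zeta)\Phi(T')$, where $T'$ and $U$ are the agent's downloaded and pending count vectors. Let $\Phi_u$ be the value of $\Phi$ at the server's counts after $u$ uploads. Then at most $(M+1/\zeta)\log(\Phi_N/\Phi_0)$ of the first $N$ uploads are large.
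\end{lemma}

\begin{proof}
For upload $u$, let $u^-$ be the previous upload by the same agent, or $0$ if there is none. Then $\Phi(T')=\Phi_{u^-}$. The polynomial $T\mapsto\Phi(T+U)-\Phi(T)$ has nonnegative coefficients, and the server's counts dominate $T'$. A large upload therefore has $\Phi_u-\Phi_{u-1}\ge\zeta\Phi_{u^-}$. Using $1-1/z\le\log z$, we get
\[
1\le\frac1\zeta\Big(1-\frac{\Phi_{u-1}}{\Phi_u}\Big)+\Big(1-\frac{\Phi_{u^-}}{\Phi_u}\Big)
\le\frac1\zeta\log\frac{\Phi_u}{\Phi_{u-1}}+\log\frac{\Phi_u}{\Phi_{u^-}}.
\]
The right side is nonnegative for every upload. Sum it over $u\le N$. The first logarithm telescopes to $\log(\Phi_N/\Phi_0)$. The second telescopes to at most the same amount for each of the $M$ agents.
\end{proof}

The count trigger is the case $\Phi(T)=\sum_kT(k)$ and $\zeta=\gamma$. Here $\Phi_0=K$ and $\Phi_N\le\tau$, so it fires at most $M(2K+1)\log(\tau/K)$ times. This proves the communication bound.

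\subsection{Bounding the Sample Complexity}

\begin{lemma}[Confidence]\label{lem:mab}
For \MAB, $\Pr(\mathcal I)\ge1-\delta$.
\end{lemma}

\begin{lemma}[Gap index]\label{lem:gap}
On $\mathcal I$, a state with $B\le\epsilon$ has $\Delta_i\le\epsilon$, and a state with $B>\epsilon$ has $\alpha(i,j)\ge\max(g_i,g_j)$.
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
Let $h_1,\dots,h_K\ge0$, and let $\beta$ be nonnegative and nondecreasing on $[K,\infty)$. Suppose that in every state with $B>\epsilon$, the selected arm $k$ has $T(k)\le h_k\beta(n)$. Then every round $t>K$ that the algorithm reaches satisfies $t\le P+2\beta(t)\sum_kh_k$.
\end{lemma}

To prove the theorem, work on $\mathcal I$. By Lemma~\ref{lem:gap}, any output is correct. In a state with $B>\epsilon$, the selected arm $k\in\{i,j\}$ has $2\alpha(k)\ge\alpha(i,j)\ge g_k$, that is, $T(k)\le8\sigma^2L(n)/g_k^2$. Lemma~\ref{lem:count} and $\log z\le z/e$ now give, for every round $t>K$ reached,
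\[
t\le P+16H\,L(t)=P+16H\,L(24H)+32H\log\frac t{24H}\le P+16H\,L(24H)+\frac t2.
\]
So the algorithm stops, and both bounds on $\tau$ hold. It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:mab}]
Until a reward is uploaded, it affects no selected arm, no trigger and no scheduling decision. We may therefore draw it at the time of upload, from an i.i.d.\ stack for its arm, without changing the law of the run. Then $\hat\mu(k)$ is the mean of the first $s=T(k)$ entries of stack $k$. Since $n\ge s$, we have $\alpha(k)\ge\sigma\sqrt{2\log(4Ks^2/\delta)/s}$. By Lemma~\ref{lem:azuma} and a union bound over $k$ and $s$, the probability that $|\hat\mu(k)-\mu(k)|>\alpha(k)$ for some arm and state is at most $K\sum_{s\ge1}2\delta/(4Ks^2)<\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
If $i\ne k^*$, then $\Delta_i\le\hat\mu(k^*)-\hat\mu(i)+\alpha(i,k^*)\le B$. Thus $\Delta_i\le\max(B,0)$ always, which gives the first claim. If $B>\epsilon$, then $\hat\mu(j)\le\hat\mu(i)$ and $\mathcal I$ give
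\[
\max(\epsilon,\Delta_i)\le B\le\alpha(i,j),\qquad
\Delta_i\le B\le\Delta_i-\Delta_j+2\alpha(i,j).
\]
Hence $\alpha(i,j)\ge\max(\epsilon,\Delta_i,\Delta_j/2)$. Finally, $\max(\Delta_i,\Delta_j)\ge\Delta_{\min}$ because $i\ne j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix an arm $k$, and consider the moment when the last job for $k$ before round $t$ is issued. The state at that moment is initial or has $B>\epsilon$, so the server holds at most $1+h_k\beta(t)$ pulls of $k$. Every other pull of $k$ up to round $t$ belongs to one of the at most $M$ jobs then open, including the new one. By \eqref{eq:length}, arm $k$ is pulled at most
\[
1+h_k\beta(t)+M(\gamma t+1)
\]
times in the first $t$ rounds. This also holds if no job names $k$. Summing over $k$ and using $\gamma KM=1/2$ gives $t\le K(M+1)+\beta(t)\sum_kh_k+t/2$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:lin}}

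\subsection{Bounding the Communication Cost}

By the Cauchy--Binet formula, $\Phi(T)=\det(\lambda I+\sum_kT(k)x_kx_k^\top)$ is a polynomial with nonnegative coefficients. During the run it lies between $\lambda^d$ and $(\lambda+\tau)^d$. By Lemma~\ref{lem:comm} with $\zeta=1/M^2$, the determinant trigger fires at most $M(M+1)d\log(1+\tau/\lambda)$ times. Adding the bound for the count trigger and doubling proves the claim.

\subsection{Bounding the Sample Complexity}

\begin{lemma}[Confidence]\label{lem:lin}
Under the assumptions of Theorem~\ref{thm:lin}, $\Pr(\mathcal I)\ge1-\delta$.
\end{lemma}

Work on $\mathcal I$. Correctness again follows from Lemma~\ref{lem:gap}. Take a state with $B>\epsilon$ and selected arm $k$, and put $y=x_i-x_j$, $w=w(i,j)$ and $z=V^{-1}y$. By Cauchy--Schwarz,
\[
\|y\|_{V^{-1}}^4=\Big(\sum_lw_l\,x_l^\top z\Big)^2
\le\Big(\sum_l\frac{w_l^2}{T(l)}\Big)\Big(\sum_lT(l)(x_l^\top z)^2\Big).
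\]
The last factor is at most $z^\top Vz=\|y\|_{V^{-1}}^2$. Since $k$ maximizes $|w_l|/T(l)$,
\begin{equation}\label{eq:design}
\|y\|_{V^{-1}}^2\le\sum_l\frac{w_l^2}{T(l)}\le\frac{\|w\|_1|w_k|}{T(k)}.
\end{equation}
Lemma~\ref{lem:gap} gives $C(n)\|y\|_{V^{-1}}\ge\max(g_i,g_j)$, so $T(k)\le h^L_kC(n)^2$. The condition on $\lambda$ gives $C(n)^2\le(1+\sqrt d)^2\kappa^2\sigma^2\ell(n)$. By Lemma~\ref{lem:count} and $\log s\le\sqrt s$, every round $t>K$ reached satisfies
\[
t\le P+A\,\ell(t)\le P+\Lambda\sqrt t.
\]
Thus the algorithm stops, with $\sqrt\tau\le\Lambda+\sqrt P$. Substituting this into $\ell(\tau)$ proves the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
For a server state, let $S=\sum_s\eta_sx_{k_s}$, summed over its observations. Then $\hat\theta-\theta^*=V^{-1}(S-\lambda\theta^*)$, so $\|\hat\theta-\theta^*\|_V\le\|S\|_{V^{-1}}+\sqrt\lambda$. By Cauchy--Schwarz, it suffices to show that with probability at least $1-\delta$, all states satisfy
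\begin{equation}\label{eq:goal}
\|S\|_{V^{-1}}\le\kappa\sigma\sqrt{d\,\ell(n)}.
\end{equation}

\emph{Independent model.} Draw the rewards at the time of upload, as in Lemma~\ref{lem:mab}. In upload order, each arm is determined before its noise is drawn. Lemma~\ref{lem:aps} applies in that order and gives $\|S\|_{V^{-1}}^2\le2\sigma^2d\,\ell(n)$ for all states, which implies \eqref{eq:goal}.

\emph{Martingale model, $d\ge2$.} Number the jobs in order of issue. Let job $r$ have length $b_r$ and feature vector $f_r$, and let $V_r$ be the matrix of the state that issued it. The determinant trigger does not fire within its first $b_r-1$ pulls. By the matrix determinant lemma,
\[
q_r:=M^2(b_r-1)\|f_r\|_{V_r^{-1}}^2\le1.
\]
Put $Q_r=q_1+\dots+q_r$. Consider the state $(n,V,S)$ at the end of round $t$. Finished jobs have total length at most $n$. Each open job has $V_r\preceq V$ and has made at most $b_r-1\le\gamma n$ pulls. Since $\|f_r\|_{V_r^{-1}}^2\le1/\lambda$, we obtain
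\begin{equation}\label{eq:size}
t\le an,\qquad Q_r\le aM^2n/\lambda\quad\text{for every job issued so far}.
\end{equation}
Write $S=S^{\rm all}_t-\sum_{r\text{ open}}\xi_rf_r$, where $S^{\rm all}_t=\sum_{s\le t}\eta_sx_{k_s}$ and $\xi_r$ is the current noise sum of job $r$. We bound the two parts separately.

For the first part, note that $f_rf_r^\top\preceq\|f_r\|^2_{V_r^{-1}}V_r$. Each open job therefore contributes at most $V/M^2$ to $V_t^{\rm all}=\lambda I+\sum_{s\le t}x_{k_s}x_{k_s}^\top$, and so $V_t^{\rm all}\preceq(1+1/M)V$. Apply Lemma~\ref{lem:aps} at level $\delta/2$, and use $d\ge2$ and \eqref{eq:size}. With probability at least $1-\delta/2$, all states satisfy
\begin{equation}\label{eq:all}
\|S_t^{\rm all}\|_{V^{-1}}\le\sqrt{1+1/M}\;\sigma\sqrt{d\,\ell(n)}.
\end{equation}

For the second part, let $v_r=\log(4(1+Q_r)^2/\delta)>1$. Call job $r$ \emph{bad} if $\|\xi_rf_r\|_{V_r^{-1}}>\sigma\sqrt{2v_r}/M$ at some point during its first $b_r-1$ pulls. A job with $q_r=0$ is never bad. Otherwise, condition on the history when the job is issued, which determines $b_r,f_r,V_r$ and $Q_r$. By Lemma~\ref{lem:azuma}, the job is bad with conditional probability at most
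\[
2e^{-v_r/q_r}\le2q_re^{-v_r}=\frac\delta2\cdot\frac{q_r}{(1+Q_r)^2},
\]
where we used $v_r(1/q_r-1)\ge\log(1/q_r)$. On every run, these bounds sum to at most $\frac\delta2\int_0^\infty(1+s)^{-2}\,ds=\delta/2$. So with probability at least $1-\delta/2$, no job is bad. By \eqref{eq:size}, $v_r\le2\ell(n)$ for every open job, and hence
\begin{equation}\label{eq:open}
\sum_{r\text{ open}}\|\xi_rf_r\|_{V^{-1}}\le2\sigma\sqrt{\ell(n)}\le\sqrt2\,\sigma\sqrt{d\,\ell(n)}.
\end{equation}
Adding \eqref{eq:all} and \eqref{eq:open} gives \eqref{eq:goal}.
\end{proof}

\section{AUXILIARY LEMMAS}

In both statements, $(\eta_t)$ is adapted to a filtration $(\F_t)$ and satisfies \eqref{eq:noise}.

\begin{lemma}[Maximal Hoeffding--Azuma inequality]\label{lem:azuma}
Let $\chi_t\in\{0,1\}$ be $\F_{t-1}$-measurable, with $\sum_t\chi_t\le N$ for a constant $N\ge1$. For every $z>0$,
\[
\Pr\Big(\sup_t\Big|\sum_{s\le t}\chi_s\eta_s\Big|>z\Big)\le2e^{-z^2/(2\sigma^2N)}.
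\]
\end{lemma}

This is Ville's inequality for the supermartingales $\exp\sum_{s\le t}\chi_s(\nu\eta_s-\nu^2\sigma^2/2)$ with $\nu=\pm z/(\sigma^2N)$.

\begin{lemma}[Theorem 1 of \citealp{APS11}]\label{lem:aps}
Let $X_t\in\mathbb R^d$ be $\F_{t-1}$-measurable with $\|X_t\|\le1$, and let $W_t=\lambda I+\sum_{s\le t}X_sX_s^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $t$,
\[
\Big\|\sum_{s\le t}\eta_sX_s\Big\|_{W_t^{-1}}^2
\le\sigma^2\Big(2\log\frac1\delta+\log\frac{\det W_t}{\lambda^d}\Big)
\le\sigma^2\Big(2\log\frac1\delta+d\log\Big(1+\frac t\lambda\Big)\Big).
\]
\end{lemma}

\end{document}
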